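# On the critical depth of Bayesian PINN for nonlinear inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether making the network deeper can lead a Bayesian physics-informed neural network (PINN) to identify the wrong equation. For the sparse tanh-network posterior of Sun, Mukherjee and Atchadé, it can. We construct well-specified, identifiable problems in which the posterior recovers the solution at nearly the minimax rate and has vanishing residual, yet concentrates at a wrong coefficient. The cause is that a deep network can carry out convex integration at almost no cost in prior mass. For solutions of smoothness $\beta$, the critical depth is of order $\beta$. Among inverse source problems for first-order polynomial equations, we determine exactly which equations are immune.

**Key words.** inverse problems, physics-informed neural networks, posterior inconsistency, convex integration, depth separation

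## 1. Introduction

Let $\Omega\subset\mathbb R^m$ be bounded, open and convex, with uniform probability measure $\nu$. We study the recovery of $\theta\in\mathbb R^d$ in the equation
$$R_\theta u:=\mathcal H_0u+\theta^{\mathsf T}\mathcal H_1u-f=0. \tag{1.1}$$
Here $\mathcal H_0u$ and the components of $\mathcal H_1u$ are polynomials in $u$ and its derivatives up to order $\tau\ge1$. Their coefficients, and $f$, are known and continuous on $\bar\Omega$.

**Example 1.1 (Eikonal equation).** Travel times through a medium with an anomaly of known shape $g$ and unknown contrast $\theta$ satisfy $\|\nabla u\|_2^2+\theta g=1$.

The observations are as follows.

**H1.** The data $\mathcal D$ are i.i.d. pairs $(\mathbf s_i,Y_i)$, $i\le n$, with $\mathbf s_i\sim\nu$ and $Y_i\mid\mathbf s_i\sim\mathbf N(u_\star(\mathbf s_i),\sigma^2)$. The variance $\sigma^2$ is known.

Given networks $u_W$ and a prior $\Pi_0$ on their weights, set $\pi=\mathbf N(0,I_d)\otimes\Pi_0$. Sun, Mukherjee and Atchadé [1] study the posterior
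$$\Pi(\mathrm d\theta,\mathrm dW\mid\mathcal D)\propto\exp\Big(-\frac1{2\sigma^2}\sum_{i=1}^n(Y_i-u_W(\mathbf s_i))^2-\frac\lambda2|R_\theta u_W|_2^2\Big)\,\pi(\mathrm d\theta,\mathrm dW). \tag{1.2}$$

They obtain a rate for $\theta$ under stability assumptions, notably their H4: if $u_W$ is close to $u_\star$, then $\mathcal Hu_W$ is close to $\mathcal Hu_\star$. They support this with an interpolation inequality on Hölder balls. The prior, however, charges a network for the number and size of its weights, and these control its Hölder norm less and less as the depth grows. This raises our question: *can depth alone make (1.2) select the wrong equation?*

### 1.1. Main contributions

Let $u_\star\in\mathcal C^\beta$, and for this summary take $\lambda=n$, as in the experiments of [1].

* **Inconsistency.** In Example 1.1 there is a $g$ for which $\theta_\star=1$, but every sufficiently deep posterior concentrates at $\theta=0$. The same holds for every polynomial in the top-order derivatives that fails to be monotone in some rank-one direction (Theorem 2.3). The posterior still recovers $u_\star$ at nearly the minimax rate, and its residual vanishes (Theorem 2.2).
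* **A dichotomy.** For $N(\nabla u)+\theta^{\mathsf T}g=f$, deep posteriors are always consistent if and only if $N$ is a monotone function of one directional derivative (Theorem 2.6).
* **The critical depth.** Depth at most $c_*\beta$ gives consistency for every identifiable problem (1.1), and depth at least $C_*\beta$ does not (Theorem 3.1).
* **The heat equation.** Add the candidate terms $u_x^2$ and $1$ to the benchmark of [1], and allow a model error of size $n^{-1/2+\delta}$. The posterior diffusivity tends to the correct value $1/2$ at depth below $c_*/\delta$, and to $0$ at depth above $C_*/\delta$ (Theorem 4.1).

### 1.2. Related work

Bayesian PINNs were introduced in [2]. Since [1], Zhao and Lu [3] have proved contraction for linear elliptic forward problems. Atchadé and Mukherjee [4] have obtained $\sqrt n$-inference for $\theta$ by debiasing a first-stage estimator. That estimator carries an explicit Sobolev penalty, so our results do not affect it.

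The closest negative result is due to Obermayr and Peharz [5], following work of Alberts, Hao and Bilionis. For ODEs, they trace a bias in $\theta$ to the normalizing constant of the PINN prior, and they remove it by normalizing conditionally on $\theta$. For neural networks their analysis rests on Laplace approximations and experiments. We prove large-sample inconsistency, and the failure in Theorem 4.1 survives that normalization.

Other known failures concern overfitting at collocation points [6] and residual minimization in forward problems [7, 8]. Here the residual is integrated exactly and the solution is observed throughout $\Omega$. We know of no earlier depth threshold for the consistency of a PDE coefficient.

The proofs use three existing ideas:

* laminates, the basic step of convex integration [9, 10];
* the cheap generation of high frequencies by composition [11, 12];
* the comparison of prior masses to bound posterior probabilities [13, 14].

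For general approximation results on tanh networks, see [15].

### 1.3. Outline of the paper

Section 2 contains the inconsistency results, Section 3 the critical depth, and Section 4 the heat equation. All proofs are in the appendix.

### 1.4. The function class and the prior distribution

We use the spike-and-slab prior of [1], with the activation function of its experiments.

**H2.** The network $u_W$, $W\in\mathbb R^q$, has depth $\xi$: it consists of $\xi-1$ fully connected tanh layers of width $p$ and an affine output layer. For a constant $\bar c$ and all large $n$,
$$n\le p\le n^{\bar c},\qquad 2\le\xi\le(\log n)^{\bar c}.$$
Under $\Pi_0$ the coordinates of $W$ are independent. Each is $\mathbf N(0,1)$ with probability $(1+q^{\mathsf u+1})^{-1}$ and zero otherwise, where $\mathsf u\ge1$ is fixed. Finally, $\lambda=n^a$ for a fixed $a>0$.

H1 and H2 are in force throughout.

### 1.5. Notation

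We write $|\cdot|_2$, $|\cdot|_\infty$ and $|\cdot|_{\mathcal C^\beta}$ for the $L^2(\nu)$, uniform and Hölder norms on $\bar\Omega$, and $\|\cdot\|_\alpha$ for vector norms. The distance $\mathsf d(u,v)=|\min(1,|u-v|)|_2$ is equivalent to the Hellinger distance of the regression model.

Let $j^\ell u=(D^{\mathbf k}u)_{|\mathbf k|\le\ell}$ and $D^\ell u=(D^{\mathbf k}u)_{|\mathbf k|=\ell}$. For $\mathbf e\in\mathbb R^m$, the array $\mathbf e^{\otimes\ell}$ has entries $\mathbf e^{\mathbf k}$ for $|\mathbf k|=\ell$, and zero entries of lower order.

The posterior *concentrates on* $A_n$ if $\Pi(A_n\mid\mathcal D)\to1$ in probability. It is *consistent* if it concentrates on every fixed neighborhood of $\theta_\star$. The positive constants $c_*,C_*$ depend only on $(m,\tau)$. Other constants may depend on the problem, but never on $n$. All of them may change between appearances.

## 2. Inconsistency of the $\theta$-marginal

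A deep PINN prior cannot distinguish solutions from the following larger class of functions.

**Definition 2.1.** A function $u\in\mathcal C^\tau$ is a *subsolution at* $\theta_\dagger$ if:

1. the operator $R_{\theta_\dagger}$ has the form $R_{\theta_\dagger}v=F(x,j^\ell v)$ for some $1\le\ell\le\tau$;
2. there are a unit vector $\mathbf e$, an open set $U\supset\{(x,j^\ell u(x)):x\in\bar\Omega\}$, and $\mathcal C^\infty$ functions $h_-<0<h_+$ on $U$ such that
$$F\big(x,z+h_\pm(x,z)\,\mathbf e^{\otimes\ell}\big)=0\qquad\text{for }(x,z)\in U,\ x\in\bar\Omega.$$

In Example 1.1, every $u$ with $\sup\|\nabla u\|_2<1$ is a subsolution at $\theta_\dagger=0$.

**Theorem 2.2.** *Let $u_\star\in\mathcal C^\beta$, $\beta>\tau$, be a subsolution at some $\theta_\dagger$. Let $0<\epsilon<2\beta/(2\beta+m)$ and $\xi\ge C_*(1+a)/\epsilon$. Then the posterior concentrates on*
$$\Big\{\mathsf d(u_W,u_\star)^2\le n^{-\frac{2\beta}{2\beta+m}+\epsilon},\quad |R_\theta u_W|_2^2\le\lambda^{-1}n^{\frac m{2\beta+m}+\epsilon}\Big\}.$$

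The theorem does not require $u_\star$ to solve any equation of the family, and $\lambda$ may be any power of $n$. A good fit together with a tiny residual is therefore no evidence that the equation holds.

We turn to well-specified problems. Call a polynomial $N$ in the variables $D^\tau u$ *folded* if $t\mapsto N(z+t\mathbf e^{\otimes\tau})$ is not monotone on $\mathbb R$ for some $z$ and $\mathbf e$. Consider
$$N(D^\tau u)+\theta g=c,\qquad\theta\in\mathbb R, \tag{2.1}$$
and set
$$a_0=1-\frac\tau\beta,\qquad a_1=1-\frac{2\tau}{2\beta+m}.$$

**Theorem 2.3.** *Let $N$ be folded and $\beta>\tau$. There are a constant $c$ and two probability laws on pairs $(g,u_\star)\in\mathcal C^{\beta-\tau}\times\mathcal C^\beta$ with the following properties. Every pair has $\inf|g|>0$, solves (2.1) with $\theta_\star=1$, and satisfies the hypothesis on $u_\star$ in Theorem 2.2. For each choice of $a$ and of the architectures:*

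1. *If $a>a_1$ and $\xi\ge\xi_0(m,\tau,\beta,a)$, then for almost every pair from the first law, the posterior concentrates on $\{|\theta|\le n^{-(a-a_1)/4}\}$.*
2. *If $a>a_0$ and $\xi\ge C_*(1+a)/\min(a-a_0,1/\beta)$, then for almost every pair from the second law, the posterior concentrates on $\{|\theta|\le n^{-(a-a_0)/4}\}$ along a fixed subsequence of sample sizes.*

The reason is as follows. To have a small residual at $\theta\neq0$, the network must encode the fine structure of $g$. At $\theta=0$ it need only fit the data and add an oscillation, and depth makes the oscillation nearly free. The problem itself is easy: any uniformly consistent estimator of $D^\tau u_\star$ yields a consistent estimator of $\theta_\star$.

**Remark 2.4.** Up to logarithms, the theory in [1] allows $\lambda\lesssim n^{a_1}$. Since $a_0<a_1$, part 2 applies inside that range. This does not contradict the theorems of [1]. It shows that their stability assumptions do not follow from the smoothness of $u_\star$ and of the activation, and that they cannot be dropped.

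**Remark 2.5.** Knowing the Dirichlet data does not help. For $a\le1$, both theorems remain true if (1.2) is multiplied by $\exp(-\frac\lambda2|u_W-u_\star|^2_{L^2(\partial\Omega)})$. This factor is at most $1$ everywhere and at least $e^{-Cn^b}$ on the set in (A.1) below, so the proofs are unchanged.

### 2.1. A dichotomy for first-order equations

For $\tau=1$, folding is the only obstruction.

**Theorem 2.6.** *Let $N$ be a nonconstant polynomial on $\mathbb R^m$, and let $\beta>1$, $\lambda=n$ and $\xi\to\infty$. The following are equivalent.*

1. *The posterior for $N(\nabla u)+\theta^{\mathsf T}g=f$ is consistent whenever $f,g_1,\dots,g_d$ are continuous on $\bar\Omega$, the $g_i$ are linearly independent, and $u_\star\in\mathcal C^\beta$ solves the equation at $\theta_\star$.*
2. *$N(z)=\phi(\mathbf e\cdot z)$ for a unit vector $\mathbf e$ and a monotone polynomial $\phi$.*

The immune equations are thus linear transport equations in disguise.

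## 3. The critical depth

Call a problem (1.1) *identifiable* if $R_{\theta_\star}u_\star=0$ and the components of $\mathcal H_1u_\star$ are linearly independent.

**Theorem 3.1.** *Let $\lambda=n$ and $\beta>\tau$, and let the depth $\xi\ge2$ be fixed.*

1. *If $\xi\le c_*\beta$, the posterior is consistent for every identifiable problem with $u_\star\in\mathcal C^\beta$.*
2. *If $\xi\ge C_*\beta$, then for every folded $N$ it is inconsistent for some identifiable problem (2.1) with $u_\star\in\mathcal C^\beta$.*

Part 1 needs no stability assumption. We have not tried to match the two constants.

## 4. Illustration with the heat equation

The examples above use a coefficient of finite smoothness. The transition also occurs with constant coefficients and analytic data, if a vanishing model error is allowed. On $\Omega=(0,1)\times(0,\pi)$, consider
$$R_\theta u=u_t-\theta_1u_{xx}-\theta_2u_x^2-\theta_3.$$
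The benchmark $u_0=e^{-t/2}\sin x$ of [1] solves this equation at $\theta_\star=(\frac12,0,0)$. Fix $0<\delta<1/2$ and generate the data from
$$u_\star=u_0+\eta_nt^2/2,\qquad\eta_n=n^{-1/2+\delta}.$$
This corresponds to a small unmodeled heat source $\eta_nt$.

**Theorem 4.1.** *Let $\lambda=n$.*

1. *If $\xi$ is fixed and $\xi\le c_*/\delta$, the posterior is consistent for $(\frac12,0,0)$.*
2. *If $\xi\ge C_*/\delta$, the posterior concentrates on $\{|\theta_1|\le n^{-c_*\delta}\}$. This remains true if, as proposed in [5], the right side of (1.2) is divided by*
$$\mathsf z(\theta)=\int e^{-\lambda|R_\theta u_W|_2^2/2}\,\Pi_0(\mathrm dW).$$

Our results concern the exact posterior, and say nothing on how quickly a sampler finds the oscillating networks. We also leave open the range $a\le a_0$ in Theorem 2.3, and whether inconsistency can occur for a well-specified equation with constant coefficients.

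## Appendix A. Proofs

We first reduce posterior statements to prior masses (A.1). We then bound the prior mass of composed functions (A.2) and apply this bound to laminates (A.3). The theorems follow in A.4–A.8.

For functions of a fixed period, let $S_J$ be the Fourier multiplier $\chi(\mathbf k/J)$, where $\chi$ is smooth, even, supported in the unit cube, and equal to $1$ near $0$. Then $S_Ju$ is a trigonometric polynomial of degree at most $J$, and $S_J$ is uniformly bounded on each $\mathcal C^k$. The Bernstein and Jackson inequalities give
$$|S_Ju|_{\mathcal C^k}\le C_kJ^k|u|_\infty,\qquad |S_Ju-u|_{\mathcal C^k}\le CJ^{k-\beta}|u|_{\mathcal C^\beta}\quad(k<\beta),$$
with norms taken over a period. Functions on $\bar\Omega$ are extended periodically with the same smoothness.

### A.1. From prior mass to posterior mass

**Lemma A.1.** *If $T\ge1$ and $\|W\|_1,\|W'\|_1\le T$, then $|u_W|_\infty\le T$ and*
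$$|u_W|_{\mathcal C^k}\le(C_kT)^{(k+1)\xi},\qquad|u_W-u_{W'}|_{\mathcal C^k}\le(C_kT)^{(k+2)\xi}\|W-W'\|_1.$$

*Proof.* The first bound follows from $|\tanh|\le1$. On the strip $|\operatorname{Im}z|\le1$ we have $|\tanh|,|\tanh'|\le4$. Perturb $x$ and $W$ by complex vectors of $\ell^1$-norm at most $\rho$. By induction, the preactivations in layer $l$ move by at most $(CT)^l\rho$, as long as this quantity is at most $1$. Hence $u_W(x)$ is holomorphic and bounded by $2T$ for $\rho\le(CT)^{-\xi}$. Cauchy's estimates and the convexity of the $\ell^1$-ball give the claims. ∎

Let $\mathsf L_n(u)$ be the likelihood ratio of $u$ against $u_\star$, and define
$$\mathsf m(A)=\int_Ae^{-\lambda|R_\theta u_W|_2^2/2}\,\mathrm d\pi,\qquad Z(A)=\int_A\mathsf L_n(u_W)\,\mathrm d\mathsf m.$$
Writing $Z$ for the total mass, we have $\Pi(A\mid\mathcal D)=Z(A)/Z$ and $\mathbb EZ(A)=\mathsf m(A)$.

For $0<b<1$, say that $\mathsf P(b)$ holds if, for all large $n$,
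$$\pi\big\{n|u_W-u_\star|_\infty^2+\lambda|R_\theta u_W|_2^2\le n^b\big\}\ge e^{-n^b}. \tag{A.1}$$
Define also
$$\mathcal G(b)=\big\{\|\theta\|_2^2+\|W\|_1+\lambda|R_\theta u_W|_2^2+n\,\mathsf d(u_W,u_\star)^2\le n^b\big\}.$$

**Lemma A.2.** *Let $0<b<b'<1$. With probability tending to one:*

1. *$Z\ge e^{-Cn^b}$, provided $\mathsf P(b)$ holds;*
2. *$Z(\mathcal G(b')^c)\le e^{-n^b}$.*

*Consequently, under $\mathsf P(b)$ the posterior concentrates on $\mathcal G(b')$ for every $b'>b$. These statements also hold along subsequences, and when $u_\star$ depends on $n$ but stays bounded.*

*Proof.* (1) Let $\bar\pi$ be $\pi$ conditioned on the set in (A.1). By Jensen's inequality,
$$\log Z\ge-\tfrac32n^b+\int\log\mathsf L_n\,\mathrm d\bar\pi.$$
Given the design, the integral is Gaussian, with mean at least $-n^b/(2\sigma^2)$ and variance at most $n^b/\sigma^2$. Chebyshev's inequality gives the claim.

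(2) Take $b<b_1<b'$ and let
$$A=\{\|\theta\|_2^2+\|W\|_0+\|W\|_2^2+\lambda|R_\theta u_W|_2^2\le n^{b_1}\}.$$
Since $\int e^{(\|W\|_0+\|W\|_2^2)/4}\,\mathrm d\Pi_0\le(1+2q^{-2})^q\le e$, we have $\mathsf m(A^c)\le Ce^{-n^{b_1}/4}$. Markov's inequality then bounds $Z(A^c)$.

On $A$ we have $\|W\|_1\le n^{b_1}$. So on $A\setminus\mathcal G(b')$ we have $n\,\mathsf d(u_W,u_\star)^2\ge n^{b'}/2$ for large $n$. By Lemma A.1, the corresponding functions $u_W$ have a uniform $n^{-3}$-net, chosen among themselves, of log-cardinality $O(n^{b_1}\xi\log n)=o(n^{b'})$.

On the event $\max_i|Y_i|\le n$, whose probability tends to one, moving to the nearest net point changes $\log\mathsf L_n$ by at most $1$. Moreover,
$$\mathbb E\,\mathsf L_n(u)^{1/2}=\Big(\int e^{-(u-u_\star)^2/(8\sigma^2)}\,\mathrm d\nu\Big)^n\le e^{-cn\,\mathsf d(u,u_\star)^2}.$$
A union bound gives $\mathsf L_n(u_W)\le e^{-c'n^{b'}}$ throughout $A\setminus\mathcal G(b')$, with probability tending to one. This proves (2).

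For the consequence, apply (2) with an exponent strictly between $b$ and $b'$. ∎

### A.2. Prior mass of circuits

Fix $\kappa>0$ and let $M=\lceil n^\kappa\rceil$. Call a quantity *negligible* if it is $O(n^{-A})$ for every $A$. Fix also $r$, $B\ge1$ and constants $(c_k)_{k\ge0}$.

A *gate* is a smooth function $G$ of at most $r$ variables whose $\mathcal C^k$-norm on $[-3B,3B]^r$ is at most $c_kM^k$, for every $k$.

A *circuit* consists of a fixed number of layers of gates, the last of which is a single gate. Each input of a gate is a linear combination, with $O(1)$ coefficients, of the outputs of the preceding layer. The first layer uses the coordinates of $x$. All inputs and outputs must lie in $[-B,B]$ when $x\in\bar\Omega$. The *size* $S$ of the circuit is the number of gates plus the number of nonzero coefficients.

**Lemma A.3.** *Let $V$ be the output of a circuit with fewer than $\xi$ layers. Suppose that $|V|_{\mathcal C^\ell}=O(1)$ and $SM^{4r+13}\le n$. Then for every $A$, all large $n$ and all $|\vartheta|\le M$,*
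$$\Pi_0\big(|u_W-\vartheta V|_{\mathcal C^\ell}\le n^{-A},\ \|W\|_1\le n\big)\ge\exp(-SM^{4r+13}).$$

*Proof.* **Step 1: cosines.** The function $\phi(y)=\tanh(y+1)-\tanh(y-1)$ has Fourier transform $\hat\phi(\omega)=2\pi\sin\omega/\sinh(\pi\omega/2)$. For $\Lambda\ge1$, Poisson summation gives
$$\frac1\Lambda\sum_{j\in\mathbb Z}e^{ij/\Lambda}\phi(y-j/\Lambda)=\sum_{l\in\mathbb Z}\hat\phi(1+2\pi l\Lambda)\,e^{i(1+2\pi l\Lambda)y}.$$
Keep the terms $|j|\le2\Lambda^2$ on the left and $l=0$ on the right, and note that $\hat\phi(1)\ne0$. This approximates $\cos y$ in each $\mathcal C^k[-\Lambda,\Lambda]$, with error $O(e^{-\Lambda})$, by $O(\Lambda^2)$ tanh units.

**Step 2: one gate.** Multiply $G$ by a cutoff that equals $1$ on $[-2B,2B]^r$ and is supported in $(-3B,3B)^r$. Periodize, and apply $S_{M^2}$. The $\mathcal C^k$ error is $O(M^{2k-k'})$ for every $k'>k$, hence negligible.

The result is a sum of $O(M^{2r})$ cosines with bounded amplitudes and frequencies $O(M^2)$. Step 1 with $\Lambda=CM^2$ turns it into one hidden layer of $O(M^{2r+4})$ units. The inner weights and biases are $O(M^2)$, and the outer weights are $O(1)$. The error is negligible in each $\mathcal C^k([-2B,2B]^r)$.

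**Step 3: the circuit.** Replace every gate in this way and merge consecutive affine maps. Each nonzero coefficient of the circuit produces $O(M^{4r+8})$ weights of size $O(M^2)$.

By induction over the fixed number of layers, the exact outputs have $\mathcal C^\ell$-norms $n^{O(1)}$ and their errors are negligible in $\mathcal C^\ell$. Indeed, the perturbed inputs $\tilde y$ stay in $[-2B,2B]^r$, and the chain rule applies to both terms of
$$\tilde G(\tilde y)-G(y)=(\tilde G-G)(\tilde y)+\big(G(\tilde y)-G(y)\big).$$

To reach depth $\xi$, append copies of the approximate identity gate. Since $|V|_{\mathcal C^\ell}=O(1)$, each copy adds a uniformly negligible error. Finally, multiply the output weights by $\vartheta$. We obtain $W^0$ with $s=O(S\xi M^{4r+8})$ nonzero entries, each $O(M^2)$, such that $|u_{W^0}-\vartheta V|_{\mathcal C^\ell}$ is negligible.

**Step 4: prior mass.** We have $\|W^0\|_1\le n/2$ for large $n$. By Lemma A.1, it suffices that $W$ have the same support as $W^0$ and that $\|W-W^0\|_\infty\le n^{-C\xi}$. The support has probability at least $\frac12q^{-(\mathsf u+1)s}$. Each of the $s$ Gaussian coordinates then contributes a factor at least $n^{-C\xi}e^{-CM^4}$. The product is at least $\exp(-CS\xi M^{4r+12})$, and $C\xi\le M$ for large $n$. ∎

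### A.3. Laminates have large prior mass

**Proposition A.4.** *Let $\theta_\dagger,\ell,U,\mathbf e,h_\pm$ be as in Definition 2.1. Let $v=v_n$ be trigonometric polynomials of fixed period and degree at most $J=J_n\ge1$, bounded in $\mathcal C^\ell(\mathbb R^m)$. Suppose that the points $(x,j^\ell v(x))$, $x\in\bar\Omega$, stay in a fixed compact subset of $U$. If $0<\epsilon<1$, $J^mn^\epsilon\le n$ and $\xi\ge C_*(1+a)/\epsilon$, then for large $n$,*
$$\pi\big\{|u_W-v|_\infty\le1/n,\ \ \lambda|R_\theta u_W|_2^2\le1\big\}\ge\exp(-J^mn^\epsilon).$$

*Proof.* Set
$$r=\max\Big(8,\ m+\binom{m+\tau}m\Big),\quad\kappa=\frac\epsilon{4r+14},\quad L=\Big\lceil\frac{2+a}\kappa\Big\rceil,\quad K=M^L\ge n^{2+a}.$$

**Step 1: the profile.** Let $P(t)=B_{\ell+1}(\{t\})/(\ell+1)!$, where $B_{\ell+1}$ is the Bernoulli polynomial and $\{t\}$ is the fractional part. Then $P^{(\ell)}(t)=\{t\}-\frac12$. For $0<\mu<1$ and almost every $t$,
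$$P^{(\ell)}(t-\mu)-P^{(\ell)}(t)\in\{1-\mu,\,-\mu\}. \tag{A.2}$$

Near $0$, the function $P(t)+t^\ell\operatorname{sign}(t)/(2\,\ell!)$ is a polynomial. Hence $P=\alpha_0+\alpha_1\operatorname{sign}(\sin2\pi t)$ for smooth $1$-periodic functions $\alpha_0,\alpha_1$, where $\alpha_1$ is supported within $1/4$ of $\mathbb Z$ and vanishes to order $\ell$ on $\mathbb Z$.

Let $\varsigma$ be smooth, odd and nondecreasing, with $\varsigma(y)=y$ on $[0,\frac12]$ and $\varsigma=1$ on $[1,\infty)$. Define
$$P_K(t)=\alpha_0(t)+\alpha_1(t)\,\varsigma(K\sin2\pi t).$$
Then $P_K=P$ at distance greater than $1/K$ from $\mathbb Z$. Within that distance, $\alpha_1^{(i)}=O(K^{i-\ell})$ for $i\le\ell$. Leibniz's rule therefore gives $|P_K|_{\mathcal C^\ell}=O(1)$.

**Step 2: the laminate.** Let $z=j^\ell v$, $h=h_+-h_-$ and $\mu=-h_-/h$, all evaluated at $(x,z(x))$. By Bernstein's inequality, the derivatives of order $k$ of $h$ and $\mu$ are $O(J^k)$. Put
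$$V=v+K^{-\ell}h\,\big[P_K(K\mathbf e\cdot x-\mu)-P_K(K\mathbf e\cdot x)\big].$$
A derivative that falls on $h$ or $\mu$ costs a factor $J$ instead of $K$. Thus
$$j^\ell V=z+h\big[P_K^{(\ell)}(K\mathbf e\cdot x-\mu)-P_K^{(\ell)}(K\mathbf e\cdot x)\big]\mathbf e^{\otimes\ell}+O(J/K).$$
In particular $|V|_{\mathcal C^\ell}=O(1)$.

Along lines parallel to $\mathbf e$, both phases increase at a rate between $K/2$ and $2K$. So the set where either phase is within $1/K$ of $\mathbb Z$ has measure $O(1/K)$. Off this set, (A.2) gives $j^\ell V=z+h_\pm\mathbf e^{\otimes\ell}+O(J/K)$, and therefore $R_{\theta_\dagger}V=O(J/K)$. On this set, $R_{\theta_\dagger}V=O(1)$. Since $J\le n$,
$$|V-v|_\infty=O(n^{-2}),\qquad\lambda|R_{\theta_\dagger}V|_2^2=O\big(\lambda J^2/K^2+\lambda/K\big)=O(n^{-2}). \tag{A.3}$$

**Step 3: a circuit for $V$.** We store complex numbers as real pairs, and carry values forward with identity gates.

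* The map $\zeta\mapsto(\zeta/|\zeta|)^M$, cut off away from the unit circle, is a pair of gates. For $\omega=O(K)$, applying it $L$ times to the gate $e^{i\omega\cdot x/K}$ gives $e^{i\omega\cdot x}$. So $L+1$ layers produce the $O(J^m)$ Fourier modes of $v$, and also $\zeta=e^{2\pi iK\mathbf e\cdot x}$.
* The entries of $z$ are bounded linear combinations of these modes, with bounded coefficients. Extend $h$ and $\mu$ smoothly from a neighborhood of the compact set. One layer then produces $v,h,\mu$, and another produces $\zeta'=\zeta e^{-2\pi i\mu}$.
* The values of $\alpha_0,\alpha_1$ at the two phases are fixed smooth functions of $\zeta$ and $\zeta'$.
* For $M\ge2$ we have $\varsigma(M\varsigma(y))=\varsigma(My)$. Hence $L$ iterations of the gate $y\mapsto\varsigma(My)$ produce $\varsigma(K\operatorname{Im}\zeta)$ and $\varsigma(K\operatorname{Im}\zeta')$.
* A polynomial gate with eight inputs produces $V$.

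This circuit has size $O(J^m)$ and $2L+4$ layers, which is less than $C_*(1+a)/\epsilon$.

**Step 4: conclusion.** By Lemma A.3, the set of $W$ with $|u_W-V|_{\mathcal C^\ell}\le n^{-2-a}$ and $\|W\|_1\le n$ has mass at least $\exp(-J^mn^\epsilon/2)$. For such $W$, (A.3) holds with $u_W$ in place of $V$, and Lemma A.1 gives $|\mathcal H_1u_W|_\infty\le n^{C\xi}$. It now suffices that $\|\theta-\theta_\dagger\|_2\le n^{-C\xi-1-a}$. This event has Gaussian mass $\exp(-O(\xi\log n))$. ∎

### A.4. Proof of Theorem 2.2

Take $J=n^{1/(2\beta+m)}$ and $v=S_Ju_\star$. Then $v\to u_\star$ in $\mathcal C^\tau$, and $n|v-u_\star|_\infty^2=O(J^m)$. Proposition A.4 shows that
$$\mathsf P\Big(\frac m{2\beta+m}+\epsilon\Big)\text{ holds whenever }\xi\ge C_*(1+a)/\epsilon. \tag{A.4}$$
Apply this with $\epsilon/2$ and use Lemma A.2. ∎

The same argument gives (A.4) when $u_\star$ depends on $n$ and converges in $\mathcal C^\beta$ to a subsolution.

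### A.5. Proof of Theorem 2.3

Write $\gamma=\beta-\tau$.

**Step 1: construction.** A nonmonotone polynomial takes some noncritical value $c$ at least twice. By moving the base point along the line, we find $z_0$ such that:

* $t\mapsto N(z_0+t\mathbf e^{\otimes\tau})-c$ has simple roots on both sides of $0$;
* $N(z_0)\ne c$ and $\nabla N(z_0)\ne0$.

By the implicit function theorem, the two roots extend to smooth functions $h_-<0<h_+$ near $z_0$.

Let $u_0$ be a polynomial with $D^\tau u_0=z_0$, and let $\psi\in\mathcal C_c^\infty((0,1)^m)$ be nonzero. With independent uniform signs $\omega_{j\mathbf k}$, set
$$u_\star=u_0+\rho\sum_{j\in\mathcal I}j^{-2}2^{-j\beta}\sum_{\mathbf k}\omega_{j\mathbf k}\,\psi(2^jx-\mathbf k),\qquad g=c-N(D^\tau u_\star).$$
The inner sum runs over the dyadic cubes of side $2^{-j}$ contained in $\Omega$. We take $\mathcal I=\{1,2,\dots\}$ for the first law and $\mathcal I=\{i!:i\ge1\}$ for the second.

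We have $|u_\star-u_0|_{\mathcal C^\beta}=O(\rho)$. For small $\rho$ it follows that $\inf|g|>0$ and that $u_\star$ is a subsolution at $\theta_\dagger=0$. By definition of $g$, it solves (2.1) at $\theta_\star=1$.

**Step 2: $g$ is hard to guess.** We claim that for all large $j\in\mathcal I$, all $t>0$ and every deterministic $\tilde g\in L^2$,
$$\mathbb E_\omega\exp(-t|g-\tilde g|_2^2)\le\exp\big(-c'\min(2^{jm},\ t\,j^{-4}2^{-2j\gamma})\big). \tag{A.5}$$

Condition on the signs at all other levels. On each cube of level $j$, the function $g$ takes one of two values $g^\pm$, independently across cubes, and
$$g^+-g^-=-2\rho j^{-2}2^{-j\gamma}\big[(\nabla N(z_0)\cdot D^\tau\psi)(2^jx-\mathbf k)+O(\rho)\big].$$
The Fourier transform shows that $\nabla N(z_0)\cdot D^\tau\psi$ is not identically zero. So for small $\rho$, at least one of $g^\pm$ has squared distance at least $y=c''j^{-4}2^{-j(2\gamma+m)}$ from $\tilde g$ on that cube. Each cube therefore contributes a factor at most $(1+e^{-ty})/2\le e^{-\min(1,ty)/4}$. The number of cubes is of order $2^{jm}$, which proves (A.5).

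For $\theta\ne0$ we have $R_\theta u_W=\theta(g-\tilde g)$, where $\tilde g=(c-N(D^\tau u_W))/\theta$ does not depend on the signs. Given $\delta_n>0$, let $\Xi_n$ be the exponent in (A.5) for $t=\lambda\delta_n^2/2$ and a level $j=j(n)$. Fubini's theorem gives $\mathbb E_\omega\,\mathsf m(|\theta|>\delta_n)\le e^{-\Xi_n}$.

By the Borel–Cantelli lemma, for almost every choice of signs, $\mathsf m(|\theta|>\delta_n)\le n^2e^{-\Xi_n}$ for all large $n$. Then $Z(|\theta|>\delta_n)\le n^3e^{-\Xi_n}$ with probability tending to one. By Lemma A.2(1), it remains to verify $\mathsf P(b)$ for some $b$ with $n^b=o(\Xi_n)$.

**Step 3: the first law.** Take $\delta_n=n^{-(a-a_1)/4}$ and $2^j\asymp t^{1/(2\gamma+m)}$. Since $a_1=(2\gamma+m)/(2\beta+m)$,
$$\Xi_n\gtrsim\frac{n^{b_1}}{\log^4n},\qquad b_1=\frac{m(a+a_1)}{2(2\gamma+m)}>\frac m{2\beta+m}.$$
Apply (A.4) with $\epsilon$ so small that $m/(2\beta+m)+\epsilon<\min(1,b_1)$.

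**Step 4: the second law.** Take $j=i!$, $n=\lceil2^{2\beta j}\rceil$ and $\delta_n=n^{-(a-a_0)/4}$. Then
$$\Xi_n\gtrsim\frac{n^{3\epsilon}}{\log^4n},\qquad\epsilon=\tfrac16\min(a-a_0,1/\beta).$$
The levels from $j$ onwards contribute $O(n^{-1/2})$ to $u_\star$ in uniform norm. For each fixed $k$, the rest of $u_\star$ has $\mathcal C^k$-norm $O(2^{k(i-1)!})=n^{o(1)}$.

With $J=n^{\epsilon/m}$ and $k>m/\epsilon$, we obtain $|S_Ju_\star-u_\star|_\infty=O(n^{-1/2})$. Also $S_Ju_\star\to u_\star$ in $\mathcal C^\tau$. Proposition A.4 now gives $\mathsf P(2\epsilon)$ along the subsequence. ∎

### A.6. Proof of Theorem 3.1

Set $k=2\tau+m+1$ and
$$b_\beta=\frac{4m+13}{2(\beta-\tau)+4m+13}<1.$$

**Lemma A.5.** *Let $\lambda=n$, and let $u_0\in\mathcal C^\beta$, $\beta>\tau$, satisfy $R_{\theta_\star}u_0=0$. Suppose that $n|u_\star-u_0|_\infty^2=O(n^{b_0})$ with $b_\beta\le b_0<1$.*

1. *At every depth, $\mathsf P(b)$ holds for all $b\in(b_0,1)$.*
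2. *Suppose also that $\beta>k$, that the components of $\mathcal H_1u_0$ are linearly independent, and that $\xi$ is fixed with $b_0(k+2)\xi<\frac12$. Then the posterior is consistent.*

*Proof.* (1) Take $\kappa=b_\beta/(4m+13)$. The function $V=S_Mu_0$ is a single gate with $r=m$, and $n|V-u_0|^2_{\mathcal C^\tau}=O(n^{b_\beta})$. Apply Lemma A.3 with $\ell=\tau$, and restrict to $\|\theta-\theta_\star\|_2\le1/n$.

(2) Choose $b>b_0$ with $b(k+2)\xi<\frac12$, and set $T=n^b$. The posterior concentrates on $\mathcal G(b)$. There $|u_W|_\infty\le T$, so $w=u_W-u_0$ satisfies
$$|w|_2\le CT\,\mathsf d(u_W,u_\star)+|u_\star-u_0|_\infty\le CT^{3/2}n^{-1/2}.$$
Since $k/2>\tau+m/2$, Sobolev embedding, interpolation and Lemma A.1 give
$$|w|_{\mathcal C^\tau}^2\le C|w|_2\,|w|_{H^k}\le Cn^{-1/2}T^{(k+2)\xi}\to0.$$

Hence, uniformly on $\mathcal G(b)$, the Gram matrix of $\mathcal H_1u_W$ converges to a nonsingular limit, while
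$$(\theta-\theta_\star)^{\mathsf T}\mathcal H_1u_W=R_\theta u_W-R_{\theta_\star}u_W\to0\quad\text{in }L^2.$$
It follows that $\theta\to\theta_\star$ uniformly on $\mathcal G(b)$. ∎

If $2\le\xi\le c_*\beta$ with $c_*$ small, then $\beta>k$ and $b_\beta\le(4m+13)/\beta$. Part 1 of the theorem follows from the lemma with $u_0=u_\star$ and $b_0=b_\beta$. Part 2 is Theorem 2.3(2) with $a=1$, since then $a-a_0=\tau/\beta\ge1/\beta$. ∎

### A.7. Proof of Theorem 2.6

**(1) implies (2).** By Theorem 2.3, $N$ is not folded, so it is monotone on every line. Being a nonconstant polynomial, it is then onto $\mathbb R$. For each $c$, the sets $\{N\le c\}$ and $\{N>c\}$ are nonempty, convex and complementary, so they are half-spaces. Nested half-spaces share a normal $\mathbf e$, which gives (2).

**(2) implies (1).** By Lemmas A.5(1) and A.2, the posterior concentrates on $\mathcal G(b)$ for some $b<1$. It therefore suffices to show that $\theta_i\to\theta_\star$ for every sequence $(\theta_i,u_i)$, with $u_i$ smooth, such that
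$$u_i\to u_\star\text{ in measure},\qquad r_i:=R_{\theta_i}u_i\to0\text{ in }L^2.$$

We use the following fact. If $U_i\to U$ in measure and $\mathbf e\cdot\nabla U_i\to G$ in $L^1$, with $U_i$ smooth and $U,G$ continuous, then $\mathbf e\cdot\nabla U=G$. To see this, pass to a subsequence and integrate along almost every line parallel to $\mathbf e$.

The polynomial $\phi$ is a bijection of $\mathbb R$, of odd degree $D$ and with leading coefficient $c_D$. We have
$$\mathbf e\cdot\nabla u_i=\phi^{-1}(f-\theta_i^{\mathsf T}g+r_i).$$

Suppose that $\|\theta_i\|_2\to\infty$ and $\theta_i/\|\theta_i\|_2\to\vartheta$ along a subsequence. Put $\rho_i=\|\theta_i\|_2^{1/D}$. The functions $y\mapsto\rho_i^{-1}\phi^{-1}(\rho_i^Dy)$ are bounded by $C(1+|y|)$ and converge locally uniformly to $(y/c_D)^{1/D}$. Applying the fact to $U_i=u_i/\rho_i$ gives $0=(-\vartheta^{\mathsf T}g/c_D)^{1/D}$. This contradicts linear independence.

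So $(\theta_i)$ is bounded. For any limit point $\theta$, applying the fact to $U_i=u_i$ gives $\phi(\mathbf e\cdot\nabla u_\star)=f-\theta^{\mathsf T}g$. Hence $\theta=\theta_\star$. ∎

### A.8. Proof of Theorem 4.1

The functions $t$, $u_0$, $(\partial_xu_0)^2$ and $1$ are linearly independent. Part 1 therefore follows from Lemma A.5, with $b_0=2\delta$ and $\beta$ large. We prove part 2.

**Step 1: nonzero diffusivity excludes oscillation.** Let $T=n^b$. Suppose that $(\theta,W)\in\mathcal G(b)$ and $|\theta_1|\ge1/T$. In this step, $\lesssim$ hides factors $CT^{C'}$, where $C'$ is an absolute constant. Put $u=u_W$, $w=u-u_\star$ and $r=R_\theta u$. Then
$$|u|_\infty+\|\theta\|_2+|\theta_1|^{-1}\lesssim1,\qquad|r|_2+|w|_2\lesssim n^{-1/2}.$$

Fix $\varphi\in\mathcal C_c^\infty(\Omega)$ orthogonal to $u_0$, $(\partial_xu_0)^2$ and $1$, with $\int t\varphi=1$. Fix $\chi\in\mathcal C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ on the support of $\varphi$. Let
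$$X=\int\chi^4u_{xx}^2,\qquad Y=\int\chi^3|u_x|^3.$$

Multiplying $R_\theta u=r$ by $(\chi^4u_x)_x$ and integrating by parts gives
$$\theta_1X=\frac12\int\big[(\chi^4)_t+\theta_1(\chi^4)_{xx}\big]u_x^2-\frac{2\theta_2}3\int(\chi^4)_xu_x^3-\int r\,(\chi^4u_x)_x.$$
Hence $X\lesssim1+Y+X^{1/2}$. Also
$$Y=-\int u\,(\chi^3u_x|u_x|)_x\lesssim Y^{2/3}+Y^{1/3}X^{1/2},$$
so $Y\lesssim1+X^{3/4}$. Together these bounds give $X+Y\lesssim1$.

By the choice of $\varphi$ we have $\int\varphi\,R_\theta u_\star=\eta_n$. On the other hand,
$$R_\theta u_\star=r-w_t+\theta_1w_{xx}+\theta_2(u+u_\star)_x\,w_x.$$
Test this identity against $\varphi$ and move all derivatives off $w$. Using $X+Y\lesssim1$, we get
$$\eta_n\lesssim|r|_2+|w|_2\lesssim n^{-1/2}.$$
That is, $n^\delta\le Cn^{bC_1}$ for an absolute constant $C_1\ge1$. With $b=\delta/(2C_1)$ this fails for large $n$. Therefore $\mathcal G(b)\subset\{|\theta_1|<n^{-b}\}$ for large $n$.

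**Step 2: the posterior concentrates on $\mathcal G(b)$.** At $\theta_\dagger=(0,-1,2)$ the equation is $u_t+u_x^2=2$. Since $\partial_tu_0+(\partial_xu_0)^2\le1$, the function $u_0$ is a subsolution there. We may take $\ell=1$, $\mathbf e$ the $x$-direction, and $h_\pm=-z_x\pm\sqrt{2-z_t}$.

Apply (A.4) with $\epsilon=b/80$ and $\beta$ large. Then $\mathsf P(b/40)$ holds when $\xi\ge C_*/\delta$. Lemma A.2 now proves the claim for (1.2).

**Step 3: the normalized prior.** Since $\mathsf z\le1$, dividing by $\mathsf z(\theta)$ can only increase $Z$, so the lower bound $\exp(-Cn^{b/40})$ persists. The $\theta$-marginal of $\mathsf m/\mathsf z$ is standard Gaussian. With $M=\lceil n^{b/20}\rceil$, the set $\{\|\theta\|_2>M\}$ therefore has vanishing posterior mass.

For $\|\theta\|_2\le M$, note that $R_\theta(\theta_3t)=0$. Lemma A.3, with $V=t$, $\vartheta=\theta_3$, $\ell=2$ and $r=1$, gives $\mathsf z(\theta)\ge\frac12\exp(-2M^{17})$. By Lemma A.2(2), the remaining part of $\mathcal G(b)^c$ has posterior mass at most
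$$2\exp\big(2M^{17}+Cn^{b/40}-n^{9b/10}\big)$$
with probability tending to one. This bound tends to $0$. ∎
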